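\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\NN}{\mathcal N}
\newcommand{\CC}{\mathcal C}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{The best rows of an Anti-Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Anti-Wishart matrix $A^\dagger A$, with $A$ Gaussian of size $n\times k$
and $n<k$, can be reconstructed from any $n$ of its rows. We ask how stable
the reconstruction is when the rows are chosen optimally. For real and
complex $A$, in the limit $k\to\infty$, $n/k\to\rho\in(0,1)$, we show that the
smallest of the $\binom kn$ condition numbers equals an explicit quantity of
order $k$ minus a Gumbel fluctuation of order one. The nearly optimal values
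converge to a Poisson process, as if all choices of rows were independent.
This is also the limit law for the best-conditioned maximal square submatrix
of a random matrix with orthonormal rows.
\end{abstract}

\section{Introduction}

Let $A$ be a real ($\beta=1$) or complex ($\beta=2$) matrix of size
$n\times k$, with density proportional to $e^{-\tr A^\dagger A}$. When $n<k$,
the matrix $\Omega=A^\dagger A$ is redundant. Janik and Nowak \cite{JN} found
the distribution of its elements and showed how to recover all of them from
the first $n$ rows. Their formula applies to any set $S$ of $n$ rows:
\begin{equation}\label{recon}
\Omega=\Omega_{\cdot S}\,\Omega_{SS}^{-1}\,\Omega_{S\cdot}.
\end{equation}

Different sets $S$ behave very differently when the stored rows contain
errors. To first order, a hermitian error $\Delta$ in $\Omega$ changes the
right hand side by $\Delta-(1-\mathcal R)^\dagger\Delta(1-\mathcal R)$, where
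$\mathcal R=1_{\cdot S}\Omega_{SS}^{-1}\Omega_{S\cdot}$ is an oblique
projection. The worst amplification in operator norm is therefore within $1$
of the condition number
\[
\kappa_S=\|\Omega_{SS}^{-1}\Omega_{S\cdot}\|^2 .
\]
For the first $n$ rows, with $n$ proportional to $k$, this number is of order
$k^2$. How small is it for the best rows, and how are the good choices of rows
arranged?

The corresponding worst-case question is well known. Put $m=k-n$. A block of
maximal volume always has $\kappa_S\le 1+nm$, and Goreinov, Tyrtyshnikov and
Zamarashkin conjectured that every real matrix of rank $n$ has a set with
$\kappa_S\le k$ \cite{GTZ}. The case $n=2$ was settled in \cite{SP}, and its
complex analogue in \cite{Nes}. For random matrices, the law of a single block
is classical \cite{Ed,AEK}. The \emph{worst} square submatrix was determined on
the exponential scale in \cite{Sh,YWS}, and the largest eigenvalues of
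principal blocks are studied in \cite{DJPY} and the references given there.
We know of no earlier limit law for $\min_S\kappa_S$ with growing $n$.

To state the answer, put $K=\binom kn$, $L=\log K$, $a_k=\beta nm/(2L^2)$ and
\[
b_k=\begin{cases}
\dfrac{nm}{L}+\dfrac12, & \beta=2,\\[3mm]
\dfrac{nm}{2L}+\dfrac{nm}{\sqrt{2L^3}}+\dfrac{nm}{2L^2}-\dfrac{k}{4L}
+\dfrac12, & \beta=1.
\end{cases}
\]

\medskip\noindent{\bf Theorem.} {\it Let $\beta\in\{1,2\}$, $k\to\infty$ and
$n/k\to\rho\in(0,1)$.
\begin{enumerate}
\item[(i)] The points $(b_k-\kappa_S)/a_k$, $|S|=n$, converge in distribution
to a Poisson process of intensity $e^{-t}dt$, and
\[
\Pr\big(\min_S\kappa_S\ge b_k-a_kt\big)\longrightarrow\exp(-e^{-t}).
\]
\item[(ii)] Fix $C,\eta>0$. With probability tending to one, any two distinct
sets with $\kappa_S,\kappa_{S'}\le b_k+C$ satisfy
$\big||S\cap S'|-n^2/k\big|\le\eta k$.
\item[(iii)] If $z_k=O(k)$ and $z_k-b_k\to+\infty$, then the number of sets
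with $\kappa_S<z_k$, divided by its mean, tends to one in probability.
\end{enumerate}}

Here $b_k$ is of order $k$ and $a_k$ is of order one. In particular
$\min_S\kappa_S/k$ tends to $\beta\rho(1-\rho)/(2h(\rho))\le\beta/(8\log2)$,
where $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.

The blocks thus behave like the levels of a random energy model, as the
solutions of the number partitioning problem do \cite{BCP}. This requires a
cancellation. Two typical sets share a positive fraction of their rows, and
their correlation factor contains two terms of order one. We shall find that
these terms cancel precisely at the typical overlap $n^2/k$. The general tools
that we use, namely planting, the second moment method and Chen's
characterization of the Poisson law \cite{Chen}, are standard.

Section 2 treats one block. In Section 3 the reduced matrices of \cite{JN}
lead to an exact formula for two blocks, which is analyzed in Section 4. In
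Section 5 we obtain the Poisson limit from a flow which improves one block and
hardly moves the others. Appendix A supplies the additional steps needed for
real matrices, and Appendix B contains two Gaussian estimates.

\section{A single block}

Put $U=(AA^\dagger)^{-1/2}A$ and $P=U^\dagger U$. Then $U$ is a Haar
distributed matrix with orthonormal rows, and $P$ projects on the range of
$\Omega$. We write $U_S$ for the columns in $S$, and $\Pi_S$ for the coordinate
projection. Since $\Omega_{SS}^{-1}\Omega_{S\cdot}=U_S^{-1}U$,
\[
\kappa_S=1/\lambda_S,\qquad \lambda_S=\lambda_{\min}(P_{SS}).
\]
The substitution $P\to1-P$, $S\to S^c$ preserves $\lambda_S$ and
$|S\setminus S'|$. Hence we may assume that $n\le m$.

Throughout, $x$ is a level of exact order $1/k$, and
\[
\tau=\frac{x}{1-x},\qquad E_S=\{\lambda_S>x\},\qquad p=p(x)=\Pr(E_S).
\]
Positive constants $c,C$ may depend on $\rho$ and on the bounds for $kx$.

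\subsection*{Positivity on a random subspace}

Let $\Sigma$ be a hermitian matrix of size $d+r$, with positive eigenvalues
$x/\alpha_1,\dots,x/\alpha_d$ and negative eigenvalues
$-x\gamma_1,\dots,-x\gamma_r$. For a Gaussian $(d+r)\times d$ matrix $Z$ we have
\begin{equation}\label{pos}
\Pr(Z^\dagger\Sigma Z>0)=J(\alpha,\gamma)\prod_{i,l}(1+\alpha_i\gamma_l)^{-\beta/2},
\end{equation}
where $J=1$ for $\beta=2$, and $J\in(0,1]$ is given by (\ref{J}) for $\beta=1$.

To see this, split $Z$ along the positive and negative eigenspaces. The event
becomes $Z_+^\dagger\alpha^{-1}Z_+>Z_-^\dagger\gamma Z_-$. The right hand side
is independent of the left, and its law is invariant under conjugation. So we
may replace the left hand side by the isospectral matrix
$\alpha^{-1/2}Z_+Z_+^\dagger\alpha^{-1/2}$, which gives the event
\begin{equation}\label{Xi}
Z_+Z_+^\dagger>\Xi,\qquad \Xi=\alpha^{1/2}Z_-^\dagger\gamma Z_-\alpha^{1/2}.
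\end{equation}
A square complex Wishart matrix has a purely exponential density. A
translation therefore shows that (\ref{Xi}) has probability $e^{-\tr\Xi}$
given $\Xi$. Integrating over $Z_-$ proves (\ref{pos}) for $\beta=2$.

Taking $\Sigma=\Pi_S-x$ and $Z=A^\dagger$, we obtain
\begin{equation}\label{p}
p(x)=\begin{cases}(1-x)^{nm},&\beta=2,\\
(1-x)^{nm/2}\exp\big(-\sqrt{nmx}+kx/4+o(1)\big),&\beta=1.\end{cases}
\end{equation}
The second line is derived in Appendix A. If $x_0$ is defined by $Kp(x_0)=1$,
inversion of (\ref{p}) gives $1/x_0=b_k+o(1)$.

We fix $M$ so large that $e^{-Mk}\le2^{-k}p^3$, and call an event
\emph{negligible} if its probability is $O(e^{-Mk})$.

\subsection*{Conditioning on a good block}

By invariance we may write
\begin{equation}\label{cs}
U_S=Wy^{1/2}W_1,\qquad U_{S^c}=W(1-y)^{1/2}W_2 .
\end{equation}
Here $W,W_1,W_2,y$ are independent, the first three are Haar distributed with
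orthonormal rows, and $y=\diag(y_1<\dots<y_n)$ has the Jacobi density
\cite{For}
\begin{equation}\label{jac}
\text{const}\cdot\prod_{i<l}(y_l-y_i)^\beta
\prod_i y_i^{\beta/2-1}(1-y_i)^{\beta(m-n+1)/2-1}.
\end{equation}
Let $\tilde y$ have this law conditioned on $y_1>x$. It can be coupled to $y$,
independently of the $W$'s, so that
\begin{equation}\label{couple}
e_i:=\tilde y_i-x-(1-x)y_i\ge0,\qquad \EE\sum_i e_i=o(1).
\end{equation}
For $\beta=2$, formula (\ref{jac}) shows that we can take $e_i=0$. For
$\beta=1$ see Appendix~A. Replacing $y$ by $\tilde y$ in (\ref{cs}) produces
a matrix $\tilde U$ distributed as $U$ conditioned on $E_S$. Let $\CC$ be the
event $\sum e_i\le(\EE\sum e_i)^{1/2}$. Its probability tends to one.

\section{Reduced matrices}

Consider a second set $S'\ne S$, and put
\begin{gather*}
T=S\cap S',\qquad D=S\setminus S',\qquad N=S^c,\\
d=|D|,\qquad j=n-d,\qquad r=m-d .
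\end{gather*}
We shall compute $\Psi(Y)=\Pr(E_{S'}\mid Y)$, where $Y=P_{SS}$. Introduce
\[
\Phi=Y(1-Y)^{-1}=A_S^\dagger(A_NA_N^\dagger)^{-1}A_S
\]
and eliminate the indices in $T$:
\[
G=\Phi_{TT}^{-1},\qquad H=\Phi_{TT}^{-1}\Phi_{TD},\qquad
F=\Phi_{DD}-\Phi_{DT}\Phi_{TT}^{-1}\Phi_{TD}.
\]
Thus $F$ is the reduced matrix produced by $j$ steps of the recurrence of
\cite{JN}. The solutions of $w=\Phi z$ are the pairs $z=(1-Y)v$, $w=Yv$.
Expressing $(z_T,w_D)$ through $(w_T,z_D)$ gives
\begin{equation}\label{sweep}
\begin{pmatrix}G&-H\\H^\dagger&F\end{pmatrix}
=\big(\Pi_TY+\Pi_D(1-Y)\big)^{-1}-1 .
\end{equation}

The matrix $\Theta=(\tau\Pi_D-\Pi_T)\Phi$ has $d$ positive and $j$ negative
eigenvalues. Call them $\tau f_i$ and $-1/g_l$, and set $g_l=0$ for $j<l\le r$.
We claim that $\Psi(Y)=0$ unless all $f_i,g_l$ are smaller than $1/\tau$, and
that in this case
\begin{equation}\label{Psi}
\begin{gathered}
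\Psi(Y)=J(\alpha,\gamma)\prod_{i=1}^d\prod_{l=1}^r(1+\alpha_i\gamma_l)^{-\beta/2},\\
\alpha_i=\tau\,\frac{1+f_i}{1-\tau f_i},\qquad
\gamma_l=\frac{1+g_l}{1-\tau g_l}.
\end{gathered}
\end{equation}

The law of $U$ is unchanged by right rotations of $U_N$. We may therefore
freeze $U$ and replace $U_{S'\setminus T}$ by $U_NZ(Z^\dagger Z)^{-1/2}$, with
an independent Gaussian $m\times d$ matrix $Z$. Then $E_{S'}$ says that
$P_{TT}>x$ and $Z^\dagger\Sigma Z>0$, where $\Sigma$ is a reduced matrix of
$P-x$. With $B=U_TU_T^\dagger$,
\begin{equation}\label{Sigma}
\Sigma=P_{NN}-x-P_{NT}(P_{TT}-x)^{-1}P_{TN}=xU_N^\dagger(x-B)^{-1}U_N-x .
\end{equation}
The matrix $U_N^\dagger(x-B)^{-1}U_N$ has $m-n$ zero eigenvalues. The
reciprocals of the others are the eigenvalues of $(x-B)(U_NU_N^\dagger)^{-1}$.
Conjugation by $U_S$ turns this matrix into
\[
(x-\Pi_TY)(1-Y)^{-1}=x+(1-x)\Theta .
\]
Hence the eigenvalues of $\Sigma$ are $x/\alpha_i$ and $-x\gamma_l$. The
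condition $P_{TT}>x$ means that $x-B$ has $j$ negative eigenvalues, that is,
all $g_l<1/\tau$. Given this, $\Sigma$ has $d$ positive eigenvalues if all
$f_i<1/\tau$, and fewer otherwise. Now (\ref{pos}) proves the claim.

We also need to compare $f,g$ with the spectra of $F,G$. Order the lists
$(f_i)_{i\le d}$ and $(g_l)_{l\le j}$, and all eigenvalues, increasingly. For
$t>0$, the number of $f_i<t$ is the number of negative eigenvalues of
$\Phi-t(\Pi_D-\tau\Pi_T)$, and hence of its reduced matrix
\[
F-t+\tau t\,H^\dagger(1+\tau tG)^{-1}H .
\]
This matrix is at least $F-t$. For bounded $t,F,G,H$ it equals
$F-t(1-\tau H^\dagger H)+O(\tau^2)$. The same reasoning applies to $g$, with
$\Phi^{-1}$ in place of $\Phi$ and with $T,D$ interchanged. Thus we always have
\begin{equation}\label{lower}
f_i\ge\lambda_i(F),\qquad g_l\ge\lambda_l(G),
\end{equation}
and for bounded $F,G,H$ we have
\begin{equation}\label{approx}
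\begin{aligned}
f_i&=\lambda_i\big((1-\tau H^\dagger H)^{-1}F\big)+O(\tau^2),\\
g_l&=\lambda_l\big((1-\tau HH^\dagger)^{-1}G\big)+O(\tau^2).
\end{aligned}
\end{equation}

\section{Correlations between blocks}

\subsection*{Extreme overlaps}

We first show that, for a sufficiently small fixed $\eps>0$,
\begin{equation}\label{ext}
\sum_{S':\ 1\le d<\eps k\ \text{or}\ d>n-\eps k}\Pr(E_{S'}\mid E_S)=o(1+Kp).
\end{equation}
The constants in this subsection do not depend on $\eps$.

Let $d<\eps k$ and $s=\max(d,\lceil\sqrt k\,\rceil)$. By Appendix B, outside a
negligible event $G$ has at least $s/2$ eigenvalues exceeding $ck^2/s^2$. Since
$\alpha_i\ge\tau$, formulas (\ref{Psi}) and (\ref{lower}) then give
\[
\Psi(Y)\le(1+ck/s^2)^{-\beta ds/4}\le\exp\big(-c'd\min(\sqrt k,k/d)\big).
\]
There are at most $(ek/d)^{2d}$ sets $S'$ with a given $d$. For small $\eps$,
these values of $d$ therefore contribute $o(1)$ to (\ref{ext}).

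Now let $d>n-\eps k$, and put $\Gamma=(1+F)^{-1}$. From $\gamma_l\ge1$ and
(\ref{lower}) we get
\[
\Psi(Y)\le\det(1-x\Gamma^{-1})^{\beta r/2}\,\mathbf 1[\Gamma>x].
\]
The right hand side decreases when $Y$ increases. By (\ref{couple}), its mean
given $E_S$ is at most its unconditional mean. By (\ref{model}) below, the
eigenvalues of $\Gamma$ form a Jacobi ensemble with weight
$y^a(1-y)^{\beta/2-1}$, where $a=\beta(r+1)/2-1\le\beta r/2$. Lower the
exponent of the determinant to $a$, and substitute $y\to x+(1-x)y$ in the
integral. Together with (\ref{p}), this gives, for large $k$,
\[
\Pr(E_{S'}\mid E_S)\le(1-x)^{d(\beta(m+1)/2-1)}\le p\,e^{C\eps k}.
\]
For $\eps<\rho^2/2$, the hypergeometric tail bound shows that there are at most
$Ke^{-ck}$ such sets $S'$. This proves (\ref{ext}). From now on $\eps$ is fixed.

\subsection*{Intermediate overlaps}

Let $\eps k\le d\le n-\eps k$, so that $d,j,r$ are all of order $k$. The
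following estimates are uniform in this range. In Appendix B we show that,
outside a negligible event,
\begin{gather}
\|F\|,\|G\|,\|H\|\le C,\qquad P_{TT}\ge c,\qquad
|U_N^\dagger w|\ge c|w|\ \ (w\in\ker B),\label{norms}\\[1mm]
\begin{aligned}
d+\tr F&=\frac{dm}r+o(k),& r+\tr G&=\frac{rn}d+o(k),\\
\tr H^\dagger H&=\frac{jm}r+o(k),\quad& \tr(G+G^2)&=\frac{jrnm}{d^3}+o(k).
\end{aligned}\label{traces}
\end{gather}
These are conditions on $Y$ alone. Call their intersection $\TT$. On $\TT$ we
have $\sum\alpha_i\gamma_l=xnm+o(k)$, so that
\begin{equation}\label{crude}
\Psi(Y)\le p\,e^{o(k)}.
\end{equation}

For the second moment we need a relative error $o(1)$. We obtain it by
comparing $\Psi(Y)$, whose mean is exactly $p$, with $\Psi(\tilde Y)$, where
$\tilde Y=\tilde U_S^\dagger\tilde U_S$. Work on $\TT\cap\CC$, and let $\delta$
denote the increment from $Y$ to $\tilde Y$.

We have $\delta Y=x(1-Y)+o(1)$ in trace norm. Expand the bounded inverse in
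(\ref{sweep}). The increments of $F,G,H$ are then $O(1)$ in trace norm, and up
to $o(1)$ in this norm they equal $x$ times the derivatives in the direction
$\dot Y=1-Y$. In this direction
\[
\dot\Phi=1+\Phi,\qquad \dot F=1+F+H^\dagger H,\qquad \dot G=-G-G^2 .
\]
By (\ref{approx}) and Lidskii's inequality,
$\sum|\delta f_i|+\sum|\delta g_l|=O(1)$. Moreover
$\sum f_i=\tr F+\tau\tr H^\dagger HF+O(1/k)$, and the middle term has increment
$O(1/k)$. The same holds for $g$. Using (\ref{traces}), we find
\begin{equation}\label{incr}
\sum_i\delta f_i=\frac{xnm}{r}+o(1),\qquad
\sum_l\delta g_l=-\frac{xjrnm}{d^3}+o(1).
\end{equation}

Next regard (\ref{Psi}) as a function of $(f,g)$. The partial derivatives of
$\log J$ are uniformly $o(1)$ (Appendix A). On the segment between the old and
new values of $(f,g)$ we therefore have
\[
\frac{\partial\log\Psi}{\partial f_i}=-\frac\beta2\,\frac{xrn}{d}+o(1),\qquad
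\frac{\partial\log\Psi}{\partial g_l}=-\frac\beta2\,\frac{xdm}{r}+o(1).
\]
Combining this with (\ref{incr}) gives $\delta\log\Psi=\sigma_d+o(1)$, where
\[
\sigma_d=\frac\beta2x^2nm\Big(\frac{jm}{d^2}-\frac nd\Big)
=\frac\beta2x^2nm\,\frac{nm-kd}{d^2}.
\]
Since $\EE\Psi(Y)=p$ and $\TT^c$ is negligible, we conclude that
\begin{equation}\label{mid}
\Pr(\CC,\ \tilde U\in E_{S'})\le p\,e^{\sigma_d+o(1)}.
\end{equation}
The exponent $\sigma_d$ is bounded. It vanishes at $d=nm/k$, and is $o(1)$ for
all but a fraction $o(1)$ of the sets $S'$. This is the announced cancellation.

\subsection*{The number of good blocks}

Assume $Kp\ge c$. On $E_S$, let $w_S$ be the function $\Pr(\CC\mid\tilde y)$
evaluated at the spectrum of $P_{SS}$. Off $E_S$, let $w_S=0$. Then
\[
0\le w_S\le\mathbf 1_{E_S},\qquad \EE w_S=(1-o(1))p,\qquad
\EE\,w_S\mathbf 1_{E_{S'}}=p\Pr(\CC,\ \tilde U\in E_{S'}).
\]
By (\ref{ext}) and (\ref{mid}), $\EE(\sum_Sw_S)^2\le Kp+(1+o(1))(Kp)^2$.
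Consequently
\begin{equation}\label{lln}
\EE\Big|\frac1{Kp}\sum_S\mathbf 1_{E_S}-1\Big|\le(Kp)^{-1/2}+o(1).
\end{equation}
This proves part (iii).

For part (ii) take $1/x=b_k+C+1$, so that $Kp$ is of order one. The
probability of a pair violating (ii) is at most
\[
\sum_S\EE(\mathbf 1_{E_S}-w_S)
+\sum_S\ \sum_{S'\ne S:\,|d-nm/k|>\eta k}\EE\,w_S\mathbf 1_{E_{S'}} .
\]
The first sum is $o(Kp)$. The second tends to zero by (\ref{ext}) and
(\ref{mid}), because only $o(K)$ sets $S'$ occur for each $S$.

\section{Joint distribution of the best condition numbers}

Put $\omega=\beta nm/2$ and
\[
\xi_S=\omega\log\frac{1-x_0}{1-\lambda_S}.
\]
By (\ref{p}), $K\Pr(\xi_S>t)\to e^{-t}$. Also $\xi_S$ decreases with
$\kappa_S$, and on bounded intervals $\xi_S=(b_k-\kappa_S)/a_k+o(1)$. It
suffices to prove (i) for the points $\xi_S$. Fix $S$, and write $\QQ_t$ for
the law of $U$ given $\xi_S>t$.

\subsection*{Moving one block}

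Define a flow, for times $s\ge0$, by replacing $1-y$ with $e^{-s/\omega}(1-y)$
in (\ref{cs}). It adds $s$ to $\xi_S$. For $\beta=2$ it carries $\QQ_t$ exactly
to $\QQ_{t+s}$. For $\beta=1$ and bounded $s,t$, the image of $\QQ_t$ has a
uniformly bounded density with respect to $\QQ_{t+s}$, which tends to one in
probability (Appendix A).

Let $X=U_SU_S^\dagger$ and $X'=U_{S'}U_{S'}^\dagger$. Along the flow,
$2\omega\dot U_S=(X^{-1}-1)U_S$ and $2\omega\dot U_N=-U_N$. Hence
$\omega\dot X'=\frac12(X^{-1}B+BX^{-1})-X'$. The function $\xi_{S'}$ is locally
Lipschitz in time, and almost everywhere
\[
\dot\xi_{S'}=\frac{\re\,(u')^\dagger X^{-1}Bu'-\lambda_{S'}}{1-\lambda_{S'}},
\]
where $u'$ is a unit eigenvector of $X'$ for $\lambda_{S'}$. Since $B\le X$ and
$B\le X'$, the Cauchy--Schwarz inequality bounds $|(u')^\dagger X^{-1}Bu'|$ by
$(\lambda_{S'}/\lambda_S)^{1/2}$. So $|\dot\xi_{S'}|\le2$ whenever
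$\lambda_S>x$ and $\lambda_{S'}<2x$.

Usually the speed is much smaller. For fixed $\eta>0$ and
$\eps k\le d\le n-\eps k$, we claim that
\begin{equation}\label{slow}
\Pr\big(E_S,\ x<\lambda_{S'}<2x,\ |\dot\xi_{S'}|>\eta\big)\le p^2e^{-c(\eta)k}.
\end{equation}

To use the notation of Section 3, interchange $S$ and $S'$. We must then
estimate $\re\,u^\dagger(X')^{-1}Bu$, where $u$ is the lowest eigenvector of
$X$. Freeze $U$ with $Y\in\TT$ and $x<\lambda_S<2x$, and generate the other
block from the Gaussian matrix $Z$.

Let the subscripts $\pm$ refer to the positive and negative eigenspaces of
$\Sigma$. On $E_{S'}$ we have $Z_+^\dagger Z_+\ge xZ_-^\dagger Z_-$, because
$\alpha_i\ge x$ and $\gamma_l\ge1$. Therefore
$\Lambda=(Z_+^\dagger)^{-1}Z_-^\dagger$ has norm at most $x^{-1/2}$. Also
$Z_+^\dagger Z_+\ge\frac x2Z^\dagger Z\ge c$ outside a negligible event, by
(\ref{rect}).

By (\ref{Sigma}) and (\ref{norms}), $\Sigma$ is within $O(x)$ of
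$U_N^\dagger\Pi_{\ker B}U_N$, where $\Pi_{\ker B}$ is the orthogonal
projection. The nonzero eigenvalues of the latter matrix are bounded below.
Perturbation of spectral projections gives
\begin{equation}\label{graph}
|z_-|\le Cx|z_+|\qquad\text{for }z\in U_N^\dagger\ker B .
\end{equation}

Let $u_1$ be the component of $u$ orthogonal to $\ker B$. Since
$u^\dagger Bu\le2x$, we have $|u_1|=O(\sqrt x)$. The matrix $(X')^{-1}B$ is
the projection along $\ker B$ onto $\ker Z^\dagger U_N^\dagger$. Thus
$(X')^{-1}Bu=u_1-w$ with $w\in\ker B$, and the vectors $z=U_N^\dagger w$ and
$\phi=U_N^\dagger u_1$ satisfy
\[
z_++\Lambda z_-=\phi_++\Lambda\phi_- .
\]
By (\ref{graph}), $z_+=\Lambda\phi_-+O(\sqrt x)$. By (\ref{norms}) and
(\ref{graph}), $u^\dagger w=\psi^\dagger z_+$ for a bounded vector $\psi$
depending only on $U$. Altogether,
\[
u^\dagger(X')^{-1}Bu=-\psi^\dagger(Z_+^\dagger)^{-1}Z_-^\dagger\phi_-+O(\sqrt x).
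\]

Now fix $Z_+$ as well, with $Z_+^\dagger Z_+\ge c$. The real part of the main
term is a linear form in $Z_-$ of variance $O(1/k)$, while $E_{S'}$ restricts
$Z_-$ to a symmetric convex set. The Khatri--\v Sid\'ak inequality \cite{KS}
states that conditioning a centered Gaussian vector on a symmetric convex set
cannot decrease the probability of a symmetric slab. So the probability that
$E_{S'}$ holds and the form exceeds $\eta/2$ in modulus is at most
$2e^{-c\eta^2k}\Psi(Y)$, apart from the negligible event. Applying
(\ref{crude}) and integrating over $E_S$ proves (\ref{slow}).

\subsection*{The Poisson limit}

Let $I$ be a finite union of intervals $(t_1,t_2]$ with
$-\infty<t_1<t_2\le\infty$. Let $\NN$ count the points $\xi_{S'}$ in $I$, and
let $\NN'$ count those with $S'\ne S$. We claim that, for every fixed $t$ and
every integer $q\ge0$,
\begin{equation}\label{palm}
\QQ_t(\NN'=q)-\Pr(\NN=q)\longrightarrow0 .
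\end{equation}

Choose $t_0<\min(t,\inf I-1)$, and let $x$ be the level corresponding to
$t_0$. By permutation symmetry, the law of the unlabelled configuration of
points under $\QQ_{t_0}$ has density $\sum_{S'}\mathbf 1_{E_{S'}}/(Kp)$ with
respect to its original law. By (\ref{lln}), the two laws are within
$e^{t_0/2}+o(1)$ in total variation. Moreover,
$\QQ_{t_0}(\NN'\ne\NN)\le e^{t_0-\inf I}+o(1)$.

Start from $\QQ_{t_0}$ and run the flow for the time $s=t-t_0$. The final law
is $\QQ_t$ up to $o(1)$ in total variation, and every intermediate law is at
most a constant times $\QQ_{t_0}$. Let $\mathcal W\subset(t_0,\infty)$ be a
bounded interval containing the unit neighbourhoods of the finite endpoints of
$I$. By (\ref{ext}), (\ref{slow}) and the bound $|\dot\xi_{S'}|\le2$,
\[
\EE\int_0^s\sum_{S'\ne S}|\dot\xi_{S'}|\,
\mathbf 1\big[\xi_{S'}\in\mathcal W,\ |\dot\xi_{S'}|>\eta\big]\,ds'
\longrightarrow0 .
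\]
Take $\eta<1/(2s)$. With probability tending to one, no point other than
$\xi_S$ travels more than $2\eta s$ inside $\mathcal W$. Then $\NN'$ is
unchanged, unless some point started within $2\eta s$ of an endpoint of $I$.
By the first moment and the total variation bound, this exception has
probability at most $C_I\eta s+e^{t_0/2}+o(1)$. Letting $k\to\infty$, then
$\eta\to0$, and finally $t_0\to-\infty$ proves (\ref{palm}).

Write the indicator of $I$ as a signed sum of indicators of half-lines. With
$\mu=\int_Ie^{-t}dt$, formula (\ref{palm}) gives
\[
(q+1)\Pr(\NN=q+1)=K\Pr(\xi_S\in I,\ \NN'=q)=\mu\Pr(\NN=q)+o(1).
\]
Since $\EE\NN\to\mu$, the variables $\NN$ are tight. The recurrence identifies
every limit as the Poisson law of mean $\mu$. Convergence of means and of void
probabilities on finite unions of intervals implies convergence to the Poisson
process (Kallenberg's criterion, \cite[Theorem A.1]{LLR}). The choice
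$I=(t,\infty]$ gives the Gumbel law. This completes the proof of the theorem.

\section{Conclusions}

When $n$ is proportional to $k$, an optimal choice of rows lowers the
condition number of the reconstruction (\ref{recon}) from order $k^2$ to order
$k$, and we have found its limit law on the scale of its fluctuations. The best
and the second best sets of rows overlap, to leading order, no more than two
sets picked at random.

Only the range of $\Omega$ enters $\kappa_S$. The theorem therefore holds for
every ensemble of positive semidefinite matrices of rank $n$ whose range is
uniformly distributed. We have not treated general independent entries or the
limits $\rho=0,1$, and the proof gives no efficient way of finding the best
rows.

\appendix

\section*{Appendix A -- Real matrices}

\paragraph{The factor $J$.}
The square Wishart matrix in (\ref{Xi}) now has density proportional to
$(\det X)^{-1/2}e^{-\tr X}$. Insert
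$(\det X)^{-1/2}\propto\int e^{-v^{\mathsf T}Xv}dv$ and translate $X$ by $\Xi$.
The probability of (\ref{Xi}) given $\Xi$ becomes
$\EE_v\,e^{-\tr\Xi-v^{\mathsf T}\Xi v}$, where $v\in\mathbb R^d$ has the Cauchy
density proportional to $(1+|v|^2)^{-(d+1)/2}$. Integration over $Z_-$ gives
(\ref{pos}) with
\begin{equation}\label{J}
J(\alpha,\gamma)=\EE_v\prod_l\Big(1+\sum_i
\frac{\alpha_i\gamma_l}{1+\alpha_i\gamma_l}\,v_i^2\Big)^{-1/2}.
\end{equation}
For a single block, with $q=|v|^2$, this reads
\[
J=\frac1{\mathrm B(n/2,1/2)}\int_0^\infty
q^{-3/2}(1+1/q)^{-(n+1)/2}(1+xq)^{-m/2}\,dq .
\]
The integral concentrates at $q=(1+o(1))\sqrt{n/(mx)}$. There the integrand,
including the prefactor, is
\[
\sqrt{\frac n{2\pi}}\;q^{-3/2}
\exp\Big(-\frac n{2q}-\frac{mxq}2+\frac n{4q^2}+\frac{mx^2q^2}4+o(1)\Big).
\]
The third and fourth terms in the exponent add up to $kx/4+o(1)$. Without
them, the integral equals $e^{-\sqrt{nmx}}$. This proves (\ref{p}).

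\paragraph{Derivatives of $J$.}
Let $d,r$ be of order $k$, and let $f,g$ be bounded and nonnegative. The
coefficients of $v_i^2$ in (\ref{J}) are of exact order $1/k$, and their
derivatives in $f_i,g_l$ are $O(1/k)$. Write $\langle\cdot\rangle$ for the
normalized average over $v$ weighted by the product in (\ref{J}). Then
\[
\partial_{f_i}\log J=O(\langle v_i^2\rangle),\qquad
\partial_{g_l}\log J=O(\langle|v|^2\rangle/k).
\]
The weight lies between $e^{-C|v|^2}$ and $(1+c|v|^2/k)^{-ck}$. Restricting to
$|v|^2\le\sqrt k$ shows that $J\ge e^{-C\sqrt k}$, and the upper bound then
gives $\langle|v|^2\rangle\le k^{2/3}+o(1)$. Under the Cauchy law, the mean of
$v_i^2$ given the other coordinates is $(1+\sum_{i'\ne i}v_{i'}^2)/(d-2)$. A
weight decreasing in $|v_i|$ can only lower this mean. So both derivatives are
$O(k^{-1/3})$.

\paragraph{The coupling.}
Write $\tilde y=x+(1-x)y'$. The law of $y'$ is (\ref{jac}) reweighted by the
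increasing function $\prod(1+\tau/y_i)^{-1/2}$. The density (\ref{jac}) is
log-supermodular on the ordered chamber, so increasing functions are positively
correlated under it (the FKG inequality, see \cite{KR}). Hence $y'$
stochastically dominates $y$, and we can couple them with $y_i'\ge y_i$.

Integration by parts with the vector field $\sum y_i(1-y_i)\partial_i$, under
each of the two laws, gives
\[
k\,\EE\sum_i y_i=n^2,\qquad
k\,\EE\sum_i y_i'=n^2+\EE\sum_i\frac{\tau(1-y_i')}{\tau+y_i'}.
\]
Thus (\ref{couple}) follows from
\begin{equation}\label{noatom}
\frac1k\,\EE\sum_i\frac\tau{\tau+y_i}\longrightarrow0 .
\end{equation}
This holds because $P_{SS}\ge\Omega_{SS}/\|A\|^2$, and the Marchenko--Pastur
law of a square matrix has no atom at zero.

\paragraph{The flow.}
By (\ref{jac}), the image of $\QQ_t$ has density proportional to
$\prod(1-x'/y_i)^{-1/2}$ with respect to $\QQ_{t+s}$, where
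$x'=1-e^{-s/\omega}=O(k^{-2})$. The product lies between $1$ and
$\exp(Ck^{-2}\sum1/y_i)$. It is bounded because $y_i\ge c/k$ under
$\QQ_{t+s}$, and it tends to one in probability by (\ref{couple}) and
(\ref{noatom}).

\section*{Appendix B -- Gaussian estimates}

The usual net argument shows that a Gaussian matrix with both sides at most $k$
has norm at most $C\sqrt k$ outside a negligible event. Suppose that its sides
$a<b\le k$ satisfy $b-a\ge ck$. A second net bounds the probability that its
norm is at most $C\sqrt k$ and its least singular value is below $\zeta\sqrt k$
by $(C/\zeta)^{\beta a}(C\zeta)^{\beta b}$. Taking $\zeta$ small, we see that
outside a negligible event
\begin{equation}\label{rect}
\text{all its singular values lie in }[c\sqrt k,\,C\sqrt k].
\end{equation}

Rotate $A$ from the left, and $A_N$ from the right, to reach the form
\[
A_T=\begin{pmatrix}R\\0\end{pmatrix},\qquad
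A_D=\begin{pmatrix}Z_1\\Z_0\end{pmatrix},\qquad
A_N=\begin{pmatrix}V&V'\\0&Q\end{pmatrix},
\]
with $R,Q$ positive definite. The six blocks are independent. The matrix $R^2$
is $j\times j$ Wishart with $n$ degrees of freedom, and $Q^2$ is $d\times d$
Wishart with $m$ degrees of freedom. The other blocks are Gaussian, and $V$ has
size $j\times r$. Block inversion of $A_NA_N^\dagger$ gives
\begin{equation}\label{model}
\begin{gathered}
F=Z_0^\dagger Q^{-2}Z_0,\qquad G=R^{-1}VV^\dagger R^{-1},\\
H=R^{-1}(Z_1-V'Q^{-1}Z_0).
\end{gathered}
\end{equation}
These expressions are scale invariant, so we now give the entries of $A$ unit
variance.

\paragraph{Intermediate $d$.}
By (\ref{rect}), outside a negligible event $\|A\|=O(\sqrt k)$ and
$\|R^{-1}\|,\|Q^{-1}\|=O(k^{-1/2})$. This implies (\ref{norms}), since
$P_{TT}\ge R^2/\|A\|^2$ and $|U_N^\dagger w|\ge|w|/(\|Q^{-1}\|\,\|A\|)$ on
$\ker B$. The Marchenko--Pastur law gives, in probability,
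\[
\tr R^{-2}\sim\frac jd,\qquad \tr R^{-4}\sim\frac{jn}{d^3},\qquad
\tr Q^{-2}\sim\frac dr .
\]
Averaging over the Gaussian blocks, we find the leading values
\[
\tr F\sim\frac{d^2}r,\quad \tr G\sim\frac{rj}d,\quad
\tr G^2\sim\frac{r^2jn}{d^3}+\frac{rj^2}{d^2},\quad
\tr H^\dagger H\sim\frac jd\Big(d+\frac{d^2}r\Big),
\]
which are those of (\ref{traces}). On the set where the norm bounds hold, each
of these traces is an $O(1)$-Lipschitz function of the underlying Gaussian
entries. Extend it to a Lipschitz function on the whole space. By Gaussian
concentration, the extension deviates from its median by more than $k^{3/4}$
with probability at most $2e^{-ck^{3/2}}$. So (\ref{traces}) holds outside a
negligible event. The argument applies to every sequence of $d$ in the range,
which gives uniformity.

\paragraph{Small $d$.}
Let $d<\eps k$ with $\eps$ small, and $s=\max(d,\lceil\sqrt k\,\rceil)$. The
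singular values of $\sqrt\beta R$ are distributed as those of a $j\times j$
bidiagonal matrix with independent entries $\chi_{\beta(n-i+1)}$ on the
diagonal and $\chi_{\beta(j-i)}$ above it \cite{DE}. The errors
$\chi_\nu-\sqrt\nu$ are uniformly subgaussian, so their squares sum to at most
$Ck$ outside a negligible event.

Choose $s$ disjoint intervals of length $\ell=\lfloor j/(2s)\rfloor\ge4$ in
$[1,j/2]$. In at least half of them the squared errors sum to $O(\ell)$. On
each of these take the vector whose $i$th entry is $(-1)^i/\ell$ times the
distance from $i$ to the nearer end of the interval. Its squared norm is of
order $\ell$. With every $\chi_\nu$ replaced by $\sqrt\nu$, the entries of its
image are
\[
O\big(\sqrt k/\ell+d/\sqrt k\big)=O(s/\sqrt k).
\]
The errors add a vector of squared norm $O(\ell)$. The test vectors have
disjoint supports, and so do their images. Since $s\ge\sqrt k$, it follows that
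$R$ has at least $s/2$ singular values below $Cs/\sqrt k$.

Hence $R^{-2}\ge(ck/s^2)\,\Pi$ for an orthogonal projection $\Pi$ of rank
$\lceil s/2\rceil$ that is independent of $V$. The nonzero eigenvalues of $G$
are those of $V^\dagger R^{-2}V$. Applying (\ref{rect}) to $\Pi V$, viewed as a
$\lceil s/2\rceil\times r$ matrix, shows that at least $s/2$ of them exceed
$ck^2/s^2$. The constant does not depend on $\eps$.

\end{document}
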